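# Q-learning in ε-MDPs: Almost Every Learning Rate Solves the Recent Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szita, Takács and Lőrincz proved that if the transition probabilities of an MDP vary within distance ε, then Q-learning ends up in a ball around the optimal value function. In this paper we determine where the iterates lie within that ball. Consider any data stream with bounded rewards that keeps visiting every state-action pair with positive frequency. For all exponents ω outside a set of Hausdorff dimension zero, ordinary Q-learning with learning rates $n^{-\omega}$ asymptotically solves the empirical MDP of the last $t^\omega$ steps, at times of logarithmic density one. No stationarity, ergodicity or slow variation is assumed. In an ε-MDP, the loss bound for the greedy policy at these times improves from quadratic to linear in the horizon, to first order in ε, and its leading constant is optimal among all algorithms. We also give the sharp radius of the ball and allow the base MDP to drift. An example shows that neither the exceptional exponents nor the exceptional times can be removed.

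**Keywords:** reinforcement learning, Q-learning, convergence, ε-MDP, generalized MDP, learning rate

## 1. Introduction

Q-learning converges to the optimal value function of a fixed Markov decision process (MDP) under mild conditions (Watkins and Dayan, 1992, Tsitsiklis, 1994). For varying environments, Szita et al. (2002) proposed the ε-MDP, whose transition probabilities may change at every step within $L_1$ distance ε of a base MDP. Let $H=1/(1-\gamma)$ be the horizon, and let $M$ be the range of the optimal value function $Q^*$ of the base. Their main theorem, in its form for Q-learning (Theorem 3.5), states that
$$\limsup_{t\to\infty}\|Q_t-Q^*\|\le 2\gamma\varepsilon MH .$$
They left open the case of a slowly drifting base.

Later work has extended such bounds to varying rewards (Csáji and Monostori, 2008) and to corrupted data in finite time (Maity and Mitra, 2026). The limit of the iterates has been identified when the empirical statistics of the environment converge (Kara and Yüksel, 2024). Without such convergence one has a bound on the distance from $Q^*$, and passing from values to policies costs another factor $2H$ (Singh and Yee, 1994). The resulting guarantee for the greedy policy is a loss of $4\gamma\varepsilon MH^2$.

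Our main result says that *for almost every learning-rate exponent, at almost all times, Q-learning computes the optimal value function of the MDP it has recently observed.* The reason is that Q-learning averages out changes much faster than its own time scale and follows changes much slower than it. Only changes at that scale do harm, and a bounded sequence cannot oscillate substantially at many scales most of the time.

For ε-MDPs the consequences are as follows. Here $S\le M$ is the range of the optimal state values.

| | From Szita et al. (2002) | This paper | Lower bound |
|---|---|---|---|
| Value error | $2\gamma\varepsilon MH$ | $\gamma\varepsilon SH/2$ | $\gamma\varepsilon SH/2$ |
| Policy loss | $4\gamma\varepsilon MH^2$ | $\gamma\varepsilon SH(1+\gamma\varepsilon H/2)$ | $\gamma\varepsilon SH$ |

The first row is a routine sharpening and holds under the original hypotheses. The second row is the main improvement. It requires bounded rewards, persistent exploration and polynomial learning rates, and it excludes small sets of exponents and of times. We prove that both exclusions are necessary. With polynomial rates, both rows also hold for a drifting base.

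Section 2 fixes the notation. In Section 3 we prove a theorem for arbitrary data streams and apply it to ε-MDPs. Section 4 illustrates the limits of the result on two-state problems, and Section 5 compares it with related work. The appendices contain the technical lemmas.

## 2. Preliminaries

### 2.1 Generalized Markov Decision Processes

Let $X$ and $A$ be finite sets of states and actions, let $I=X\times A$, and fix $0<\gamma<1$. An MDP $m=(R,P)$ assigns a mean reward $R(i)$ and a distribution $P(i)$ on $X$ to each pair $i\in I$. We write $\|\cdot\|$ for the max-norm and $\mathrm{sp}(V)=\max V-\min V$.

Following Szepesvári and Littman (1996), the agent is described by a max-norm non-expansion $\bigotimes:\mathbb R^I\to\mathbb R^X$. The operator
$$(K_mQ)(i)=R(i)+\gamma\,P(i)\cdot\textstyle\bigotimes Q$$
is a γ-contraction. Its fixed point is denoted by $Q_m^*$, and $V_m^*=\bigotimes Q^*_m$.

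Statements about policies refer to the usual case $(\bigotimes Q)(x)=\max_aQ(x,a)$. The *loss* in $m$ of a policy $\pi:X\to A$ with value function $V_m^\pi$ is $\|V_m^*-V_m^\pi\|$.

### 2.2 Q-learning

A *stream* is a random sequence $(i_t,r_t,y_t)_{t\ge0}$ of pairs, rewards and successor states, with an arbitrary law. A single trajectory, where $i_t=(x_t,a_t)$ and $x_{t+1}=y_t$, is the main example. Starting from a fixed $Q_0$, Q-learning sets
$$Q_{t+1}(i_t)=(1-\alpha_t)Q_t(i_t)+\alpha_t\big(r_t+\gamma(\textstyle\bigotimes Q_t)(y_t)\big)\tag{1}$$
and leaves the other entries unchanged. The learning rates satisfy $0\le\alpha_t\le1$.

A set $\mathcal T$ of positive integers has *logarithmic density one* if $\sum_{t\le T,\ t\notin\mathcal T}1/t=o(\log T)$. Recall that a set of Hausdorff dimension zero has Lebesgue measure zero.

## 3. Q-learning in Varying Environments

### 3.1 The Recent MDP

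**Definition 3.1** *Let $0<\omega<1$. Learning rates have* order ω *if, with probability one (w.p.1), they are non-increasing along the visits to each pair and*
$$0<\liminf_t t^\omega\alpha_t\le\limsup_t t^\omega\alpha_t<\infty .$$

**Definition 3.2** *The* empirical MDP *of a time interval assigns to each pair its average reward and its empirical successor distribution in that interval. Unvisited pairs get reward zero and a self-loop. The* recent MDP *$\hat m_t$ is the empirical MDP of $[t-\lceil t^\omega\rceil,t)$, and*
$$d_t=\|Q_t-Q^*_{\hat m_t}\| .$$

We impose the following conditions on the stream.

**Assumption A.**

1. $|r_t|\le r_{\max}$ for a constant $r_{\max}$.
2. There is a constant $\mu>0$ such that w.p.1, for every $\eta>0$ and all large $t$, every interval of $\ell\ge t^\eta$ steps in $[0,t]$ contains at least $\mu\ell$ visits to each pair.

Condition 2 holds if, given any history, each pair is visited within the next $L$ steps with probability at least $c$, for constants $L$ and $c>0$. To see this, cut each interval into pieces of length $L$ and apply Azuma's inequality and the Borel–Cantelli lemma.

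The *standard rates* are $\alpha_t=(t+1)^{-\omega}$ and $\alpha_t=n_t^{-\omega}$, where $n_t$ counts the visits to $i_t$ in $[0,t]$ (see Even-Dar and Mansour, 2003). Both have order ω under Assumption A.

### 3.2 Convergence on an Arbitrary Stream

**Theorem 3.3** *Let the stream satisfy Assumption A.*

1. *There is a set $E\subset(0,1)$ of Hausdorff dimension zero, depending only on the law of the stream, with the following property. For $\omega\notin E$ and any learning rates of order ω, w.p.1,*
$$\sum_{t\ge2}\frac{d_t^2}{t\log t}<\infty ,$$
*and $d_t\to0$ along a random set $\mathcal T$ of logarithmic density one.*
2. *For either family of standard rates and every compact interval $J\subset(0,1)$, w.p.1,*
$$\int_J\frac1T\sum_{t=1}^Td_t^2\;d\omega=O\!\left(\frac1{\log T}\right).$$

The stream is fixed before ω is chosen. The environment and the exploration policy may depend on the entire history, but not on ω. This covers a sequence $\{P_t\}$, as in Szita et al. (2002), explored by a fixed behavior policy. It does not cover exploration that is driven by $Q_t$ itself.

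For the proof we measure how far the stream is from being homogeneous at each time and scale. Encode step $s$ by the vector $z_s\in\mathbb R^{I\times X}\times\mathbb R^I$ that has entry $1$ at $(i_s,y_s)$, entry $r_s$ at $i_s$, and zeros elsewhere. Put $z_s=0$ for $s<0$. With $|\cdot|$ the Euclidean norm, define for $j\ge0$
$$A_j(t)=2^{-j}\sum_{t-2^j\le s<t}z_s,\qquad \beta_j(t)=2^{-j}\max_{0\le v\le2^j}\Big|\sum_{t-v\le s<t}z_s-vA_j(t)\Big| ,\tag{2}$$
where $v$ ranges over integers. Let
$$b_j(t)=\sum_{p\ge0}2^{-p}\beta_{j+p}(t)^2 .$$
These numbers are uniformly bounded. Lemma C.1, applied to $z_0,\dots,z_{T-1}$ padded with zeros, gives
$$\sum_{t=1}^T\sum_{j\ge0}b_j(t)\le6(1+r_{\max}^2)\,T .\tag{3}$$
The next lemma shows that a single $b_j(t)$ controls the error of Q-learning.

**Lemma 3.4** *Let $\ell\ge1$ and $0\le u\le t-\ell$ be integers. Suppose that within $[u,t)$:*

- *every interval of $\ell$ steps contains at least $\mu\ell$ visits to each pair;*
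- *the rates are non-increasing along the visits to each pair, and $0<c_1\le\ell\alpha_s\le c_2$.*

*Let $m$ be the empirical MDP of $[t-\ell,t)$ and let $j=\lceil\log_2\ell\rceil$. Then*
$$\|Q_t-Q_m^*\|^2\le C\big(b_j(t)+e^{-(t-u)/(C\ell)}\big),$$
*where $C$ depends only on $\gamma,\mu,c_1,c_2,r_{\max},|X|,\|Q_0\|$ and $\|\bigotimes0\|$.*

**Proof** The constant $C$ may change from line to line. Put $q=Q_m^*$ and $V=\bigotimes q$. Both $q$ and all the iterates have norm at most $\max\{\|Q_0\|,\,H(r_{\max}+\|\bigotimes0\|)\}$. The difference $W_s=Q_s-q$ satisfies
$$W_{s+1}(i_s)=(1-\alpha_s)W_s(i_s)+\alpha_s(f_s+e_s),\tag{4}$$
where
$$f_s=\gamma(\textstyle\bigotimes Q_s-V)(y_s),\qquad e_s=r_s+\gamma V(y_s)-q(i_s).$$
We have $|f_s|\le\gamma\|W_s\|$.

For each pair $i$ there is a vector $\varphi_i$ with $|\varphi_i|\le C$ such that $e_s\mathbf 1\{i_s=i\}=\langle\varphi_i,z_s\rangle$ for all $s\ge0$. The Bellman equation of $m$ says exactly that
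$$\sum_{t-\ell\le s<t}\langle\varphi_i,z_s\rangle=0 .$$

Let $p\ge0$ and $n=2^{j+p}$, so that $\ell\le n\le2^{p+1}\ell$. Taking $v=\ell$ in (2) gives
$$\ell\,|\langle\varphi_i,A_{j+p}(t)\rangle|\le Cn\beta_{j+p}(t).$$
A second use of (2) gives, for all $0\le v\le n$,
$$\Big|\sum_{t-v\le s<t}\langle\varphi_i,z_s\rangle\Big|\le Cn\Big(1+\frac n\ell\Big)\beta_{j+p}(t)\le C\,2^{5p/2}\,\ell\sqrt{b_j(t)} .\tag{5}$$

Let $B=\lceil1/(\mu c_1)\rceil$ and $N=\lfloor(t-u)/(B\ell)\rfloor$. Consider the blocks $[t-kB\ell,\ t-(k-1)B\ell)$ for $k=1,\dots,N$. In each block, the rates of each pair sum to at least $1$. By (5) with $p=\lceil\log_2(kB)\rceil$, the partial sums of $e_s\mathbf 1\{i_s=i\}$ within block $k$ have absolute value at most $Ck^{5/2}\ell\sqrt{b_j(t)}$.

Apply Lemma B.1 to each block, with $\kappa=0$ and $\bar\alpha=c_2/\ell$. With $\lambda=(1+\gamma)/2$ we obtain
$$\|W_t\|\le C\lambda^N+C\sum_{k\ge1}\lambda^{k-1}k^{5/2}\sqrt{b_j(t)} .$$
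The series converges, and squaring proves the claim. ■

**Proof of Theorem 3.3** Put $j(t,\omega)=\lceil\omega\log_2t\rceil$. For large $t$, Lemma 3.4 applies with $\ell=\lceil t^\omega\rceil$ and $u=\lceil t/2\rceil$. Hence w.p.1 there is a finite $C$ such that
$$d_t^2\le C\big(b_{j(t,\omega)}(t)+e^{-t^{1-\omega}/C}\big)\quad\text{for all large }t.\tag{6}$$
For fixed $t\ge2$ and $j$, the set $\{\omega:j(t,\omega)=j\}$ is an interval of length at most $1/\log_2t$.

*Part 1.* Define the Borel function
$$F(\omega)=\sum_{t\ge2}\frac{\mathbb E\,b_{j(t,\omega)}(t)}{t\log t}$$
and let $E=\{\omega:F(\omega)=\infty\}$. Suppose that $E$ has dimension greater than some $\tau>0$, and let ν be the measure on $E$ given by Theorem A.1. Grouping the times into the ranges $2^k\le t<2^{k+1}$ and using (3), we find
$$\int F\,d\nu\le C\sum_{t\ge2}\frac{\mathbb E\sum_jb_j(t)}{t(\log t)^{1+\tau}}\le C\sum_{k\ge1}k^{-1-\tau}<\infty .$$
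This contradicts $F=\infty$ on $E$. Therefore $E$ has dimension zero.

If $\omega\notin E$, the series defining $F(\omega)$ converges w.p.1 with the expectations removed. By (6), $\sum d_t^2/(t\log t)<\infty$.

Choose $\zeta_t\downarrow0$ so slowly that $\sum d_t^2/(\zeta_t^2\,t\log t)$ is still finite, and set $\mathcal T=\{t:d_t\le\zeta_t\}$. Then $\sum_{t\ge2,\ t\notin\mathcal T}1/(t\log t)<\infty$. By Kronecker's lemma, $\mathcal T$ has logarithmic density one.

*Part 2.* For standard rates we may take $c_1=1$ and $c_2=4/\mu$ in Lemma 3.4. The constant and the starting time in (6) are then uniform over $\omega\in J$. Splitting the sum at $\sqrt T$ and using (3),
$$\int_0^1\sum_{t=2}^Tb_{j(t,\omega)}(t)\,d\omega\le\sum_{t=2}^T\frac{\sum_jb_j(t)}{\log_2t}=O\!\left(\frac T{\log T}\right).\tag{7}$$
Since $d_t$ is bounded, (6) and (7) complete the proof. ■

If the learner occasionally redraws the exponent, we get ordinary density and no exceptional set.

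**Corollary 3.5** *Let Assumption A hold. Let $\omega_0,\omega_1,\dots$ be uniform on $[0.6,0.8]$, independent of each other and of the stream. For $k^{10}\le t<(k+1)^{10}$, use $\alpha_t=(t+1)^{-\omega_k}$ and define $\hat m_t$ with exponent $\omega_k$. Then $\frac1T\sum_{t\le T}d_t^2\to0$ w.p.1. In particular, $d_t\to0$ along a set of ordinary density one.*

**Proof** Condition on the stream. Epoch $k$ has length of order $k^9$, and its windows have length $O(k^8)$. Lemma 3.4 with $u=k^{10}$ bounds the sum of $d_t^2$ over the epoch by $CZ_k+O(k^8)$, where $Z_k$ is the sum of $b_{j(t,\omega_k)}(t)$ over the epoch.

The $Z_k$ are independent and bounded by $Ck^9$, so $\sum_k\mathrm{Var}(Z_k)/k^{20}<\infty$. Kolmogorov's strong law gives $\sum_{k=1}^n(Z_k-\mathbb EZ_k)=o(n^{10})$. By (7), $\sum_{k=1}^n\mathbb EZ_k=o(n^{10})$ as well. The claim follows because the ratio of consecutive epoch endpoints tends to one. ■

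### 3.3 Q-learning in ε-MDPs with a Drifting Base

Two MDPs are *$(\varepsilon,\delta)$-close* if, at every pair, their successor distributions differ by at most ε in $L_1$ and their mean rewards differ by at most δ. We start with a perturbation estimate of a standard kind.

**Lemma 3.6** *Let $m$ and $m'$ be $(\varepsilon,\delta)$-close, let $\mathrm{sp}(V_m^*)\le S$, and put $\kappa=\delta+\gamma\varepsilon S/2$. Then*
$$\|Q^*_{m'}-Q_m^*\|\le\kappa H,\qquad\|K_mQ^*_{m'}-Q^*_{m'}\|\le\kappa(1+\gamma\varepsilon H).$$
*If $\|Q-Q^*_{m'}\|\le d$, then every policy greedy for $Q$ has loss at most $\kappa H(2+\gamma\varepsilon H)+2Hd$ in $m$.*

**Proof** A difference of two distributions sums to zero. Hence, for every $Q$,
$$\|K_mQ-K_{m'}Q\|\le\delta+\tfrac12\gamma\varepsilon\,\mathrm{sp}(\textstyle\bigotimes Q).$$
At $Q=Q_m^*$ the right side is at most κ, and contraction gives the first bound. It follows that $\mathrm{sp}(V^*_{m'})\le S+2\kappa H$. Taking $Q=Q^*_{m'}$ now gives the second bound.

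A greedy policy π satisfies $V^*_{m'}(x)\le Q^*_{m'}(x,\pi(x))+2d$. Writing $m=(R,P)$, we get
$$V^*_{m'}(x)\le R(x,\pi(x))+\gamma P(x,\pi(x))\cdot V^*_{m'}+\kappa(1+\gamma\varepsilon H)+2d .$$
Iteration yields $V^*_{m'}\le V_m^\pi+\kappa H(1+\gamma\varepsilon H)+2Hd$. Combine this with $V^*_m\le V^*_{m'}+\kappa H$. ■

Let $\mathcal F_t$ be the history up to and including the choice of $i_t$. Write $R_t$ for the conditional mean of $r_t$ and $P_t$ for the conditional law of $y_t$, given $\mathcal F_t$. Let $\bar m_t=(\bar R_t,\bar P_t)$ be a sequence of MDPs with uniformly bounded rewards. The stream comes from an *$(\varepsilon,\delta)$-MDP with base $\bar m_t$* if w.p.1
$$\limsup_t\|P_t-\bar P_t(i_t)\|_{L_1}\le\varepsilon,\qquad\limsup_t|R_t-\bar R_t(i_t)|\le\delta .$$
A constant base gives the model of Csáji and Monostori (2008). Setting also $\delta=0$ gives the ε-MDP. From now on,
$$S=\sup_t\mathrm{sp}(V^*_{\bar m_t}),\qquad\kappa=\delta+\gamma\varepsilon S/2 .$$

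**Theorem 3.7** *Let the stream satisfy Assumption A and come from an $(\varepsilon,\delta)$-MDP. Let the rates have order ω, and let the entries of $\bar m_{t+1}-\bar m_t$ be $o(t^{-\omega})$. Then the following hold w.p.1.*

1. $\limsup_t\|Q_t-Q^*_{\bar m_t}\|\le\kappa H$.
2. *Let $\omega\notin E$, with $E$ and $\mathcal T$ as in Theorem 3.3, and let $\pi_t$ be greedy for $Q_t$. Then*
$$\limsup_{t\in\mathcal T}\|K_{\bar m_t}Q_t-Q_t\|\le\kappa(1+\gamma\varepsilon H),$$
$$\limsup_{t\in\mathcal T}\|V^*_{\bar m_t}-V^{\pi_t}_{\bar m_t}\|\le\kappa H(2+\gamma\varepsilon H).$$
3. *Suppose also that the base is constant. Then every limit point of $(Q_t)_{t\in\mathcal T}$ is the optimal value function of a stationary MDP that is $(\varepsilon,\delta)$-close to the base. For all large $t\in\mathcal T$, the policy $\pi_t$ is exactly optimal in such an MDP.*

*For a constant base and the rates of Corollary 3.5, the conclusions of parts 2 and 3 hold along a set of ordinary density one.*

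**Proof** The vectors $\xi_s=z_s-\mathbb E(z_s\mid\mathcal F_s)$ are bounded martingale differences. Azuma's inequality, a union bound over intervals and the Borel–Cantelli lemma show that w.p.1, for every $\eta>0$,
$$\max_{0\le u<v\le t}\frac{\big|\sum_{u\le s<v}\xi_s\big|}{\max\{v-u,\ t^\eta\}}\longrightarrow0 .\tag{8}$$
Also, the base moves by $o(1)$ during the $O(t^\omega)$ steps preceding $t$.

*Part 1.* Put $\ell=\lceil t^\omega\rceil$ and fix $N$. Choose $B$ as in the proof of Lemma 3.4, and consider the $N$ consecutive blocks of length $B\ell$ ending at $t$. Let $V=V^*_{\bar m_t}$. Then $W_s=Q_s-Q^*_{\bar m_t}$ satisfies (4) with
$$e_s=r_s-R_s+\gamma\big(V(y_s)-P_s\cdot V\big),$$
$$f_s=\gamma(\textstyle\bigotimes Q_s-V)(y_s)+R_s-\bar R_t(i_s)+\gamma\big(P_s-\bar P_t(i_s)\big)\cdot V .$$
On these blocks, $|f_s|\le\gamma\|W_s\|+\kappa+o(1)$.

Each $e_s\mathbf 1\{i_s=i\}$ is a linear function of $\xi_s$ whose coefficients are bounded and do not depend on $s$. By (8), its partial sums within a block are $o(\ell)$. Lemma B.1 gives $\|W_t\|\le\kappa H+C\lambda^N+o(1)$. Let $t\to\infty$ and then $N\to\infty$.

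*Part 2.* Each pair $i$ has at least $\mu\ell$ visits in $[t-\ell,t)$. By (8), the entries of $\hat m_t$ at $i$ differ by $o(1)$ from the averages of $(R_s,P_s)$ over these visits. Hence $\hat m_t$ is $(\varepsilon+o(1),\delta+o(1))$-close to $\bar m_t$. Since $d_t\to0$ along $\mathcal T$, Lemma 3.6 gives both bounds.

*Part 3.* The sequence $\hat m_t$ is bounded, and its limit points are $(\varepsilon,\delta)$-close to the base. The map $m\mapsto Q_m^*$ is continuous by Lemma 3.6. This proves the first claim. A policy that is greedy for infinitely many $Q_t$ with $t\in\mathcal T$ is greedy for one of their limit points. There are finitely many policies, so the second claim follows.

The arguments for parts 2 and 3 are uniform over window lengths of at least $t^\eta$. They therefore also apply with Corollary 3.5 in place of Theorem 3.3. ■

The total drift permitted by the theorem is infinite, so the base can move between any two MDPs infinitely often. For polynomial rates, this answers the question on slow drift in Section 6 of Szita et al. (2002).

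## 4. Illustration: Two-state Problems

In this section $X=\{0,1\}$, there are two actions, and $0<\varepsilon\le1/2$. Let $P^+$ and $P^-$ be the distributions that give state $1$ probability $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$. Both are at $L_1$ distance ε from the uniform distribution. All bases below are constant and have $S=1$.

### 4.1 A Bound for All Algorithms

**Proposition 4.1** *For every algorithm that outputs policies $\pi_t:X\to A$, there is an $(\varepsilon,\delta)$-MDP with the following property. With probability at least $1/4$, the loss of $\pi_t$ in the base equals $2\kappa H$ on a set of times of upper logarithmic density at least $1/4$.*

**Proof** Let $m^0$ have reward $x$ in state $x$ and uniform transitions. For each of the four policies π, define $m^\pi$ as follows. In state $x$, action $\pi(x)$ has reward $x-\delta$ and successor law $P^-$. The other action has reward $x+\delta$ and successor law $P^+$. In $m^\pi$,
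$$V^*(x)=x+H(\gamma/2+\kappa),\qquad V^\pi(x)=x+H(\gamma/2-\kappa).$$

The constant environment $m^0$ is an $(\varepsilon,\delta)$-MDP with base $m^\pi$, for every π. Run the algorithm in $m^0$. On every sample path, some policy is output with upper logarithmic density at least $1/4$. For one π this event has probability at least $1/4$. Take $m^\pi$ as the base. ■

Thus the loss bound of Theorem 3.7 is optimal up to the factor $1+\gamma\varepsilon H/2$.

### 4.2 Resonance

Call the actions *good* and *bad*. In state $x$ they have rewards $x$ and $x-\Delta$, and the base has uniform transitions. Here $\delta=0$ and $\kappa=\gamma\varepsilon/2$.

If all transitions follow $P^+$, the optimal value function is $Q^+=Q^*+\kappa H$, and Q-learning converges to it. So the radius in Theorem 3.7(1) is attained. We now let the environment oscillate on the time scale of the learner.

**Proposition 4.2** *Let $0<\Delta<2\kappa H$, and let $(\omega_k)$ be any sequence in a compact interval $J\subset(0,1)$. There exist a fixed behavior policy, a deterministic sequence $P_t\in\{P^+,P^-\}$ and $c>0$ such that the trajectory satisfies Assumption A and the following holds w.p.1.*

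*For all large $k$ and all ω with $|\omega-\omega_k|\le1/k$, Q-learning with rates $(t+1)^{-\omega}$ has greedy loss $\Delta H$ at a fraction at least $c$ of the times in $[2^k,2^{k+1})$.*

The proof is in Appendix D. The loss $\Delta H$ can be arbitrarily close to $2\kappa H^2$, the largest loss that the radius $\kappa H$ permits. Take Δ in the nonempty interval $\big(\kappa(2+\gamma\varepsilon H),\ 2\kappa H\big)$. At the times in question the loss exceeds the bound of Theorem 3.7(2), and by Lemma 3.6, $d_t$ is bounded away from zero. This has three consequences.

- **Any given exponent can be exceptional.** Take $\omega_k$ constant. For that exponent, these times have positive lower logarithmic density.
- **The rate $1/\log T$ is exact.** In the same environment, with the constant in the interior of $J$, an interval of exponents of length $2/k$ is affected in $[2^k,2^{k+1})$. The integral in Theorem 3.3(2) is therefore at least a constant times $1/\log T$.
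- **For a fixed exponent, ordinary density cannot replace logarithmic density.** Since $\sum1/k=\infty$, the intervals $[\omega_k-1/k,\omega_k+1/k]$ can be chosen to cover every point of $J$ infinitely often. Then every $\omega\in J$ suffers loss $\Delta H$ on a set of positive upper density.

## 5. Conclusions

We have shown that in a varying environment Q-learning typically agrees with a model-based method that re-solves the MDP of a sliding window. In ε-MDPs its policies are then optimal to first order in ε. The quadratic dependence on the horizon does occur, but only at exceptional exponents or exceptional times.

The closest earlier result is that of Kara and Yüksel (2024). They identify the limit of Q-learning with rates $1/n$ on non-Markovian data, assuming that the empirical rewards and transition frequencies converge. Theorem 3.3 requires no limiting model. Li et al. (2022) show that value iteration with varying parameters approaches an invariant set that contains all the stationary optimal value functions. Theorem 3.7(3) places the typical limit points of Q-learning among the stationary ones themselves.

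Bravo et al. (2019) bound the residual of synchronous averaged iterations under arbitrary errors. Loss bounds linear in the horizon are known for other algorithms (Azar et al., 2012, Vieillard et al., 2020) and for non-stationary policies (Scherrer and Lesner, 2012). Our bound concerns the unchanged asynchronous iteration (1) and its greedy policy.

The principle that a bounded sequence is nearly homogeneous at most scales is not ours. Lemma C.1 is a discrete form of the estimates of Dorronsoro (1985) and Jones (1990). The principle has been used for prediction by Drucker (2013) and by Qiao and Valiant (2019), where the rate $1/\log T$ also appears, and for online learning by Feige et al. (2017). The new step is Lemma 3.4, which transfers it to the nonlinear asynchronous recursion of Q-learning.

The results are asymptotic, and Section 4.2 shows that convergence can be logarithmically slow. We do not know what remains true when exploration depends on the current value function.

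## Appendix A. Cited Theorems and the Radius under the Original Hypotheses

**Theorem A.1 (Frostman; see Mattila, 1995, Theorem 8.8)** *If a Borel set $E\subset\mathbb R$ has Hausdorff dimension greater than $\tau>0$, then there are a probability measure ν on $E$ and a constant $C$ such that $\nu(J)\le C|J|^\tau$ for all intervals $J$.*

**Theorem A.2 (Singh et al., 2000, Lemma 1)** *Let $U_{t+1}(i_t)=(1-\alpha_t)U_t(i_t)+\alpha_tG_t$, with the other entries unchanged. Here $U_t$, $i_t$ and $\alpha_t\in[0,1]$ are $\mathcal F_t$-measurable, and $G_t$ is $\mathcal F_{t+1}$-measurable. Suppose that w.p.1:*

1. *$\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ over the visits to each pair;*
2. *$|\mathbb E(G_t\mid\mathcal F_t)|\le\gamma\|U_t\|+c_t$, where $c_t\to0$;*
3. *$\mathrm{Var}(G_t\mid\mathcal F_t)\le C(1+\|U_t\|)^2$.*

*Then $U_t\to0$ w.p.1.*

**Proposition A.3** *Consider an $(\varepsilon,\delta)$-MDP with a constant base and rewards of bounded conditional variance. Let the rates be $\mathcal F_t$-measurable and satisfy condition 1 of Theorem A.2. Then $\limsup_t\|Q_t-Q^*\|\le\kappa H$ w.p.1. Assumption A is not needed.*

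**Proof** Let $g_t=r_t+\gamma(\bigotimes Q_t)(y_t)-Q^*(i_t)$. Then
$$|\mathbb E(g_t\mid\mathcal F_t)|\le\gamma\|Q_t-Q^*\|+\kappa+o(1).$$
Let $h_t$ be the point of $[-\kappa H,\kappa H]$ nearest to $\mathbb E(g_t\mid\mathcal F_t)$. Define $Y_0=0$ and $Y_{t+1}(i_t)=(1-\alpha_t)Y_t(i_t)+\alpha_th_t$, so that $\|Y_t\|\le\kappa H$.

Put $U_t=Q_t-Q^*-Y_t$ and $G_t=g_t-h_t$. Since $\gamma\kappa H+\kappa=\kappa H$, we have $|\mathbb E(G_t\mid\mathcal F_t)|\le\gamma\|U_t\|+o(1)$. The variance condition also holds, so Theorem A.2 gives $U_t\to0$. ■

## Appendix B. Contraction over a Block

The following lemma combines the usual block argument for asynchronous iterations (Tsitsiklis, 1994) with summation by parts. We write $x^+=\max\{x,0\}$.

**Lemma B.1** *Let $W_s$ follow (4) for $u\le s<v$, with the other entries unchanged, and let $|f_s|\le\gamma\|W_s\|+\kappa$ for some $\kappa\ge0$. Suppose that for every index $i$:*

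- *the rates at the visits to $i$ in $[u,v)$ are non-increasing, are at most $\bar\alpha$, and sum to at least $1$;*
- *$\big|\sum_{u\le s<w}e_s\mathbf 1\{i_s=i\}\big|\le\sigma$ for all $w\le v$.*

*Then, with $\lambda=(1+\gamma)/2$,*
$$(\|W_v\|-\kappa H)^+\le\lambda(\|W_u\|-\kappa H)^++2H\bar\alpha\sigma .$$

**Proof** Define $Y_u=0$ and $Y_{s+1}(i_s)=(1-\alpha_s)Y_s(i_s)+\alpha_se_s$. Fix $i$, and let $a_k$ and $\tilde e_k$ be the rate and the error at its $k$th visit. Since $a_k$ is non-increasing, summation by parts shows that $M_n=\sum_{k\le n}a_k\tilde e_k$ satisfies $|M_n|\le\bar\alpha\sigma$.

After $n$ visits,
$$Y(i)=\sum_{k\le n}w_k(M_k-M_{k-1}),\qquad w_k=\prod_{k<l\le n}(1-a_l).$$
The weights $w_k$ are non-decreasing and lie in $[0,1]$. A second summation by parts gives $\|Y_s\|\le\eta$ for all $s$, where $\eta=2\bar\alpha\sigma$.

The difference $U_s=W_s-Y_s$ satisfies
$$U_{s+1}(i_s)=(1-\alpha_s)U_s(i_s)+\alpha_sf_s,\qquad|f_s|\le\gamma\|U_s\|+\kappa+\gamma\eta .$$
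Put $c=H(\kappa+\gamma\eta)$ and $g=(\|W_u\|-c)^+$. By induction, $\|U_s\|\le c+g$ and $|f_s|\le c+\gamma g$ throughout the block.

The product θ of the factors $1-\alpha_s$ over the visits to $i$ is at most $e^{-1}<1/2$. Hence
$$|U_v(i)|\le\theta(c+g)+(1-\theta)(c+\gamma g)\le c+\lambda g .$$
It follows that $\|W_v\|\le c+\eta+\lambda g=\kappa H+H\eta+\lambda g$. Finally, $g\le(\|W_u\|-\kappa H)^+$. ■

## Appendix C. Oscillation Summed over All Scales

**Lemma C.1** *Let $(z_s)_{s\in\mathbb Z}$ be a square-summable sequence of vectors, and define $\beta_j(t)$ by (2). Then*
$$\sum_{j\ge0}\sum_{t\in\mathbb Z}\beta_j(t)^2\le3\sum_s|z_s|^2 .$$

**Proof** Let $\|\cdot\|_2$ denote the $\ell^2$ norm over time. For $j\ge1$ put $h=2^{j-1}$ and
$$D_j(t)=\tfrac12\big(A_{j-1}(t)-A_{j-1}(t-h)\big).$$
Since $A_j(t)=\frac12(A_{j-1}(t)+A_{j-1}(t-h))$, the parallelogram law gives $\|A_j\|_2^2+\|D_j\|_2^2=\|A_{j-1}\|_2^2$. Therefore
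$$\sum_{j\ge1}\|D_j\|_2^2\le\|A_0\|_2^2=\|z\|_2^2 .$$

Write $G_j(t,v)=\sum_{t-v\le s<t}z_s-vA_j(t)$. For $0\le v\le h$,
$$G_j(t,v)=G_{j-1}(t,v)+vD_j(t),$$
$$G_j(t,h+v)=G_{j-1}(t-h,v)+(h-v)D_j(t).$$
Consequently
$$\beta_j(t)\le\tfrac12\max\{\beta_{j-1}(t),\beta_{j-1}(t-h)\}+\tfrac12|D_j(t)| ,$$
and so $\|\beta_j\|_2\le2^{-1/2}\|\beta_{j-1}\|_2+\frac12\|D_j\|_2$.

We have $\beta_0=0$. By Minkowski's inequality, the finite quantity $\Sigma_n=(\sum_{j\le n}\|\beta_j\|_2^2)^{1/2}$ satisfies $\Sigma_n\le2^{-1/2}\Sigma_n+\frac12\|z\|_2$. Thus $\Sigma_n^2\le(2-\sqrt2)^{-2}\|z\|_2^2\le3\|z\|_2^2$ for every $n$. ■

## Appendix D. Proof of Proposition 4.2

The idea is that the rarely played bad action keeps its high value for a while after the environment switches from $P^+$ to $P^-$.

Let $g=2\kappa-(1-\gamma)\Delta>0$. Define
$$Q^\circ(x,\text{bad})=Q^+(x,\text{bad})=x+\tfrac12\gamma H(1+\varepsilon)-\Delta,\qquad Q^\circ(x,\text{good})=Q^\circ(x,\text{bad})-g .$$
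Direct substitution shows that
$$Q^\circ(x,\text{good})=x+\gamma P^-\cdot\max_aQ^\circ(\cdot,a).\tag{9}$$

*The construction.* Let $C$ bound $\|Q_t-Q^+\|$, $\|Q_t-Q^\circ\|$ and $|r_t+\gamma\max_aQ_t(y_t,a)-Q_t(i_t)|$, for all trajectories and all rates. Choose, in this order,
$$0<\zeta<\frac g{8H},\qquad N\ge1\text{ with }C\lambda^N\le\zeta,\qquad0<\rho\le\tfrac12\text{ with }640N\rho C\le\zeta ,$$
and put $\Lambda=2N\lceil20/\rho\rceil\ge80N$.

The behavior policy plays the bad action with probability ρ. In $[2^k,2^{k+1})$, put $\ell=\lceil2^{k\omega_k}\rceil$ and let the environment alternate between $P^+$ and $P^-$ in phases of $\Lambda\ell$ steps.

Each state has conditional probability at least $1/4$ at every step, so Assumption A holds. By Azuma's inequality, w.p.1 and for all large $k$, every $\ell$ consecutive steps in $[2^k,2^{k+1})$ contain:

- at least $\ell/10$ visits to each good pair;
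- between $\rho\ell/5$ and $2\rho\ell$ visits to each bad pair.

We work on this event intersected with the event (8). If $|\omega-\omega_k|\le1/k$, then $1/4\le\ell\alpha_t\le4$ on $[2^k,2^{k+1})$. The estimates below are uniform over such ω.

*A phase with $P^+$.* In $\lceil20/\rho\rceil\ell$ steps, the rates of every pair sum to at least $1$. Apply Lemma B.1 to $W_s=Q_s-Q^+$ on the last $N$ such blocks of the phase, with additive constant $0$ in the bound on $f_s$. By (8), $\sigma=o(\ell)$. At the end of the phase, therefore, $\|Q_t-Q^+\|\le\zeta+o(1)$.

*The following phase with $P^-$.* During its first $80N\ell$ steps, each bad entry moves by at most
$$80N\cdot2\rho\ell\cdot(4/\ell)\cdot C\le\zeta .$$
For large $k$, the bad entries thus stay within $3\zeta$ of $Q^\circ$ during these steps.

Let $W_s$ be the restriction of $Q_s-Q^\circ$ to the good pairs, and consider only the steps that visit them. By (9), $W_s$ satisfies (4) with $|f_s|\le\gamma\|W_s\|+3\zeta$ and with martingale errors $e_s$. Again $\sigma=o(\ell)$ by (8). In $40\ell$ steps, the rates of each good pair sum to at least $1$.

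Suppose $t$ lies between $40N\ell$ and $80N\ell$ steps after the start of the phase. Lemma B.1, applied to the $N$ blocks of length $40\ell$ ending at $t$, gives
$$\|W_t\|\le3H\zeta+\zeta+o(1).$$
The deviations of a good and a bad entry from $Q^\circ$ then total at most $7H\zeta+o(1)<g$. So the bad action is strictly greedy in both states, and this policy has loss $\Delta H$.

Such times form a fraction $20N/\Lambda-o(1)$ of $[2^k,2^{k+1})$. We may take $c=10N/\Lambda$. ■
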